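# A short proof of the generalization bound for parameterized ordinary differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Marion (2023) proved a generalization bound for ordinary differential equations whose dynamics are a time-dependent linear combination of $m$ fixed Lipschitz vector fields, a class that contains neural ODEs. His proof constructs a net of the infinite-dimensional parameter set. We give a shorter proof that discretizes nothing: Grönwall's inequality is applied directly to the Gaussian width of the set of states reachable from the sample. The resulting bound, of order $\sqrt{\log(2m)/n}$ for $n$ observations, implies the original one with its constants. It also shows that the $n^{-1/4}$ term and the Lipschitz constraint on the parameters can be dropped. The same argument applies to deep residual networks.

## 1 Introduction

A neural ordinary differential equation (neural ODE, Chen et al., 2018) computes its output by following a learned vector field for one unit of time. When the weights vary with time, the model has infinitely many parameters, so its generalization cannot be explained by counting them. Marion (2023) addressed this question for the *parameterized ODEs*

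$$
H_0=x,\qquad dH_t=\sum_{i=1}^m\theta_i(t)f_i(H_t)\,dt,\qquad F_\theta(x)=H_1, \tag{1}
$$

where the vector fields $f_i$ are fixed and the functions $\theta_i$ are learned. For bounded, $K_\Theta$-Lipschitz parameters, his main theorem bounds the generalization gap by a quantity of order

$$
\sqrt{\frac{m\log(mn)}{n}}+\frac{m\sqrt{K_\Theta}}{n^{1/4}}.
$$

The proof takes place in parameter space. It shows that $F_\theta$ is a Lipschitz function of $\theta$, builds and counts a net of piecewise linear parameters, and then chooses the scale of the net.

We work in state space instead. Run (1) from the $n$ inputs simultaneously, and let $S_t$ be the set of configurations that some parameter reaches at time $t$. The set $S_0$ is a single point, so its Gaussian width is zero. The growth rate of the width is controlled by the width of the set of available velocities. These velocities are Lipschitz images of $S_t$, so their width is in turn controlled by that of $S_t$. This gives a linear integral inequality, and solving it proves the theorem.

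**Contributions.** We prove Theorem 1 of Marion (2023) without comparing the trajectories of two parameters, without covering numbers, and with no scale to tune. The proof gives more than the original statement: the rate is $n^{-1/2}$, the dependence on $m$ is logarithmic, and $K_\Theta$ plays no role. We also make explicit a normalization of the constants that the original proof uses, and without which the original statement fails. Finally, we carry the argument over to residual networks.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 states the steps of the argument and the bound for parameterized ODEs. Section 4 treats residual networks, and Section 5 concludes. Appendix A contains the proofs, with the main one in A.1–A.5. Appendix B recalls the short proofs of two textbook facts that we use.

## 2 Related work

**Covering numbers for continuous-time models.** We know of no proof of Marion's theorem other than the original one. Bleistein and Guilloux (2023) use a similar method for neural controlled differential equations. Verma and Kumar (2025) study nonlinearly parameterized neural ODEs through covering numbers and functions of bounded variation. From Marion (2023) we keep the setting, the a priori bound on trajectories, and the concluding use of McDiarmid's inequality.

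**Rademacher complexity of flows and residual networks.** The idea of propagating a complexity measure through depth is not ours. It gives depth-independent bounds for residual networks in E, Ma and Wang (2019), and for their continuous limits in E, Ma and Wu (2019) and Han et al. (2021). Vialard et al. (2020, Appendix B.4) also estimate the complexity of a flow by a time integral. Huang et al. (2026) obtain the rate $n^{-1/2}$ for residual networks in both discrete and continuous time. The residual-network bounds use the fact that the nonlinearity acts on one coordinate at a time, which general fields $f_i$ do not. Hanson and Raginsky (2024) obtain the rate $n^{-1/2}$ for (1) with a scalar output, using the Chen–Fliess series. Their method needs smooth fields and a convergent series, so it does not reach the Lipschitz setting.

**Gaussian width and composition.** Gaussian comparison is a standard way to handle Lipschitz compositions in learning theory (Bartlett and Mendelson, 2002). Our Proposition 2 is an elementary relative, for finitely many maps, of the chain rule of Maurer (2014). That rule rests on majorizing measures, and its large leading constant would end up in an exponent here. Up to the constant in its second term, Proposition 2 also follows from contraction and the known bound on the width of a finite union (see Maurer et al., 2014), and we claim no novelty for it. What we add is the observation that it closes a Grönwall inequality for the model (1).

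## 3 Generalization bounds for parameterized ODEs

### 3.1 Learning procedure

The setting is that of Marion (2023). Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathcal X,\mathcal Y\subset\mathbb R^d$ are the closed centered balls of radii $R_{\mathcal X},R_{\mathcal Y}>0$. We observe independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of a random pair $(x,y)\in\mathcal X\times\mathcal Y$. The loss $\ell:\mathbb R^d\times\mathbb R^d\to\mathbb R^+$ is measurable, is $K_\ell$-Lipschitz in its first argument, and vanishes on the diagonal. The risk and the empirical risk of a model $F_\theta$ are

$$
\mathscr R(\theta)=\mathbb E\,\ell(F_\theta(x),y),\qquad
\widehat{\mathscr R}_n(\theta)=\frac1n\sum_{j=1}^n\ell(F_\theta(x_j),y_j).
$$

We fix a confidence parameter $\delta\in(0,1)$.

### 3.2 Generalization bound

**Model.** The fields $f_1,\dots,f_m:\mathbb R^d\to\mathbb R^d$ in (1) are $K_f$-Lipschitz, and $M=\max_i\sup_{x\in\mathcal X}\|f_i(x)\|$. For $R_\Theta>0$, let

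$$
\Theta_\infty=\Big\{\theta:[0,1]\to\mathbb R^m\text{ continuous},\ \ \sup_{0\le t\le1}\sum_{i=1}^m|\theta_i(t)|\le R_\Theta\Big\}.
$$

Marion's parameter set $\Theta$ consists of those $\theta\in\Theta_\infty$ whose coordinates are $K_\Theta$-Lipschitz, for a given $K_\Theta\ge0$. We abbreviate

$$
\lambda=K_fR_\Theta,\qquad \overline M=K_\ell\big(R_{\mathcal X}+MR_\Theta e^{\lambda}+R_{\mathcal Y}\big).
$$

For $\theta\in\Theta_\infty$, the vector field in (1) is continuous in time and $\lambda$-Lipschitz in space. By the Picard–Lindelöf theorem, (1) has a unique solution on $[0,1]$, which depends continuously on $x$.

**Statistical analysis.** The *Gaussian width* of a nonempty bounded set $S\subset\mathbb R^N$ is

$$
G(S)=\mathbb E\sup_{z\in S}\langle g,z\rangle,\qquad g\sim\mathcal N(0,I_N).
$$

We use two textbook facts about it. The first says that shrinking distances shrinks the width.

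**Fact 1** (Sudakov–Fernique; see Wainwright, 2019, Theorem 5.27). *Let $(a_\tau)_{\tau\in T}$ and $(b_\tau)_{\tau\in T}$ be bounded families in two Euclidean spaces. If $\|a_\tau-a_{\tau'}\|\le\|b_\tau-b_{\tau'}\|$ for all $\tau,\tau'\in T$, then $G(\{a_\tau\})\le G(\{b_\tau\})$.*

The second says that the width controls generalization.

**Fact 2** (Symmetrization; cf. Bartlett and Mendelson, 2002). *Let $(F_\theta)$ be a family of continuous maps $\mathcal X\to\mathbb R^d$ whose losses on $\mathcal X\times\mathcal Y$ lie in $[0,D]$. Let $\Lambda\subset\mathbb R^n$ be the set of all loss vectors $(\ell(F_\theta(x_j),y_j))_{j\le n}$. Then, with probability at least $1-\delta$,*

$$
\sup_\theta\big(\mathscr R(\theta)-\widehat{\mathscr R}_n(\theta)\big)\le\frac{\sqrt{2\pi}}{n}\,\mathbb E\,G(\Lambda)+D\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

The argument has three steps. We first bound a single trajectory, as in the first half of Marion's Proposition 2.

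**Proposition 1** (Trajectories and velocities are bounded). *For $\theta\in\Theta_\infty$, $x\in\mathcal X$ and $t\in[0,1]$,*

$$
\max_i\|f_i(H_t)\|\le Me^{\lambda t}\qquad\text{and}\qquad\|H_t\|\le R_{\mathcal X}+MR_\Theta e^{\lambda}.
$$

Next, we compare the width of a set of velocities with the width of the underlying set of states.

**Proposition 2** (Width of the velocities). *Let $S\subset\mathbb R^N$ be nonempty and bounded. Let $\varphi_1,\dots,\varphi_m:S\to\mathbb R^N$ be $K$-Lipschitz and bounded in norm by $A$. Then $V=\{\pm\varphi_i(z):z\in S,\ i\le m\}$ satisfies*

$$
G(V)\le K\,G(S)+2A\sqrt{\log(2m)}.
$$

The proof is one application of Fact 1, after each state is given $m$ extra coordinates that record the chosen field and sign. Integrating this inequality in time gives the third step.

**Proposition 3** (Width of the reachable set). *For any $x_1,\dots,x_n\in\mathcal X$, the set $S_1=\{(F_\theta(x_1),\dots,F_\theta(x_n)):\theta\in\Theta_\infty\}\subset\mathbb R^{nd}$ satisfies*

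$$
G(S_1)\le2MR_\Theta e^{\lambda}\sqrt{n\log(2m)}.
$$

Fact 2 turns this estimate into our main result.

**Theorem 1** (Generalization bound for parameterized ODEs). *For every $n\ge1$, with probability at least $1-\delta$, all $\theta\in\Theta_\infty$ satisfy*

$$
\mathscr R(\theta)\le\widehat{\mathscr R}_n(\theta)+6\overline M\sqrt{\frac{\log(2m)}{n}}+\overline M\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{2}
$$

The original theorem follows by a term-by-term comparison.

**Corollary 1** (Theorem 1 of Marion, 2023). *Assume $K_fe^{\lambda}\ge1$, which holds in particular if $K_f\ge1$. Let $\widehat\theta_n$ minimize the empirical risk over $\Theta$, and let $n\ge9\max(m^{-2}R_\Theta^{-2},1)$. With probability at least $1-\delta$,*

$$
\mathscr R(\widehat\theta_n)\le\widehat{\mathscr R}_n(\widehat\theta_n)+B\sqrt{\frac{(m+1)\log(R_\Theta mn)}{n}}+B\frac{m\sqrt{K_\Theta}}{n^{1/4}}+\frac{B}{\sqrt n}\sqrt{\log\frac1\delta}, \tag{3}
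$$

*where $B=6K_\ell K_fe^{K_fR_\Theta}\big(R_{\mathcal X}+MR_\Theta e^{K_fR_\Theta}+R_{\mathcal Y}\big)$.*

The assumption $K_fe^\lambda\ge1$ is not printed in Marion's statement. His proof, however, uses the stronger conditions $K_f\ge1$ and $R_\Theta\ge1$ (see the last line of the proof of his Proposition 2).

Some such assumption is necessary. Take $d=m=1$, $R_{\mathcal X}=R_{\mathcal Y}=R_\Theta=1$, $n=9$, $f_1(h)=K_fh$ and $\ell(u,y)=|u-y|$. Let $x=0$ and let $y$ be uniform on $\{0,1\}$. Every model outputs $0$, so the generalization gap is $\frac12-\frac19\sum_jy_j$, which is at least $\frac1{18}$ with probability $\frac12$. Since $B\to0$ as $K_f\to0$, inequality (3) fails for $\delta=\frac14$ and small $K_f$.

Theorem 1 itself needs no normalization. It yields (3) for every $K_f>0$ once $B$ is replaced by $\max(B,6\overline M)$.

### 3.3 Application to neural ODEs

Let $\sigma:\mathbb R\to\mathbb R$ be $K_\sigma$-Lipschitz and act on vectors coordinatewise. Let $(e_a)$ be the canonical basis. For a $d\times d$ matrix $W$, write $\|W\|_{1,1}=\sum_{a,b}|W_{ab}|$. We have

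$$
W\sigma(h)=\sum_{a,b=1}^dW_{ab}f_{ab}(h),\qquad f_{ab}(h)=\sigma(h_b)e_a, \tag{4}
$$

and each $f_{ab}$ is $K_\sigma$-Lipschitz. The neural ODEs $dH_t=W_t\sigma(H_t)\,dt$, with continuous weights such that $\sup_t\|W_t\|_{1,1}\le R_{\mathcal W}$, therefore satisfy (2) with $m=d^2$, $K_f=K_\sigma$ and $R_\Theta=R_{\mathcal W}$. The rate is $\sqrt{\log(2d^2)/n}$ whether or not the weights depend on time.

## 4 Generalization bounds for deep residual networks

### 4.1 Model and generalization bound

**Model.** Assume in addition that $\sigma(0)=0$. Marion's discrete model is

$$
H_0=x,\qquad H_{k+1}=H_k+\frac1LW_{k+1}\sigma(H_k)\quad(0\le k<L),\qquad F_{\mathbf W}(x)=H_L. \tag{5}
$$

We let $\mathbf W=(W_1,\dots,W_L)$ range over the set $\mathcal W_\infty$ defined by $\max_k\|W_k\|_{1,1}\le R_{\mathcal W}$. Successive matrices need not be close.

**Statistical analysis.** Proposition 2 can be applied at each layer, and an induction then replaces Grönwall's inequality.

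**Theorem 2** (Generalization bound for deep residual networks). *Let $D=K_\ell(R_{\mathcal X}e^{K_\sigma R_{\mathcal W}}+R_{\mathcal Y})$. For all $n,L\ge1$, with probability at least $1-\delta$, all $\mathbf W\in\mathcal W_\infty$ satisfy*

$$
\mathscr R(\mathbf W)\le\widehat{\mathscr R}_n(\mathbf W)+6K_\sigma R_{\mathcal W}D\sqrt{\frac{\log(2d^2)}{n}}+D\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

### 4.2 Comparison with other bounds

Theorem 2 of Marion (2023) assumes that the entries of successive matrices differ by at most $K_{\mathcal W}/L$. Its bound has terms of order $d\sqrt{\log(dn)/n}$ and $d^2\sqrt{K_{\mathcal W}}\,n^{-1/4}$. For the full class $\mathcal W_\infty$, he deduces from Bartlett et al. (2017) a margin bound of order $\log(d)\sqrt{L/n}$.

The bound above holds on the full class, is independent of depth, and is logarithmic in width. All three bounds are exponential in $R_{\mathcal W}$. Depth-independent rates $n^{-1/2}$ were already known for related architectures, which also have trainable inner weights (E, Ma and Wang, 2019; Huang et al., 2026). We include Theorem 2 because it follows from the same few lines as Theorem 1.

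## 5 Conclusion

The generalization bound for parameterized ODEs follows from a linear integral inequality for the Gaussian width of the reachable set. This inequality replaces the stability estimate in the parameter, the construction of a net, and the choice of its scale. It also shows that bounded parameters suffice for the rate $n^{-1/2}$, however fast they vary in time. A natural next question is whether the exponential factor can be removed for dissipative dynamics.

# Appendix

**Organization of the Appendix.** Section A proves the results of Sections 3 and 4. Section B reproduces the standard proofs of Facts 1 and 2, and may be skipped by readers who know them.

## A Proofs

We use Grönwall's inequality in the following form. For a continuous function $u$ on $[0,1]$,

$$
u(t)\le a+\int_0^t\big(\lambda u(s)+be^{\lambda s}\big)ds\ \text{ for all }t
\quad\Longrightarrow\quad u(t)\le(a+bt)e^{\lambda t}\ \text{ for all }t. \tag{6}
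$$

Indeed, the right-hand side $U(t)$ of the hypothesis satisfies $U(0)=a$ and $(e^{-\lambda t}U)'\le b$.

### A.1 Proof of Proposition 1

Let $u(t)=\max_i\|f_i(H_t)\|$. By (1), $\|H_t-x\|\le R_\Theta\int_0^tu(s)\,ds$. Therefore

$$
u(t)\le M+K_f\|H_t-x\|\le M+\lambda\int_0^tu(s)\,ds.
$$

By (6), $u(t)\le Me^{\lambda t}$, and hence $\|H_t-x\|\le MR_\Theta e^\lambda$. ∎

### A.2 Proof of Proposition 2

For $\tau=(z,i,\epsilon)\in S\times\{1,\dots,m\}\times\{\pm1\}$, set

$$
a_\tau=\epsilon\varphi_i(z),\qquad b_\tau=\big(Kz,\ \sqrt2A\,\epsilon e_i\big)\in\mathbb R^N\times\mathbb R^m.
$$

Let $\tau'=(z',i',\epsilon')$ be another index.

- If $(i,\epsilon)=(i',\epsilon')$, then $\|a_\tau-a_{\tau'}\|\le K\|z-z'\|=\|b_\tau-b_{\tau'}\|$.
- Otherwise $\|\epsilon e_i-\epsilon'e_{i'}\|\ge\sqrt2$, so $\|a_\tau-a_{\tau'}\|\le2A\le\|b_\tau-b_{\tau'}\|$.

Fact 1 applies. Since $\{b_\tau\}$ is a Cartesian product, its width is the sum of the widths of its factors, and

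$$
G(V)\le G(\{b_\tau\})=K\,G(S)+\sqrt2A\;\mathbb E\max_{i\le m}|g_i|.
$$

We conclude with the usual bound $\mathbb E\max_{i\le m}|g_i|\le\sqrt{2\log(2m)}$ for standard Gaussian variables. ∎

### A.3 Proof of Proposition 3

Let $\mathbf H_t^\theta\in\mathbb R^{nd}$ stack the solutions of (1) started from $x_1,\dots,x_n$. It solves the same equation, with initial condition $\mathbf x=(x_1,\dots,x_n)$ and with the $K_f$-Lipschitz fields $\mathbf f_i(h_1,\dots,h_n)=(f_i(h_1),\dots,f_i(h_n))$. Define

$$
S_t=\{\mathbf H_t^\theta:\theta\in\Theta_\infty\},\qquad V_t=\{\pm\mathbf f_i(z):z\in S_t,\ i\le m\}.
$$

For every $g\in\mathbb R^{nd}$ and $\theta\in\Theta_\infty$,

$$
\langle g,\mathbf H_t^\theta\rangle=\langle g,\mathbf x\rangle+\int_0^t\sum_{i=1}^m\theta_i(s)\langle g,\mathbf f_i(\mathbf H_s^\theta)\rangle\,ds
\le\langle g,\mathbf x\rangle+R_\Theta\int_0^t\sup_{v\in V_s}\langle g,v\rangle\,ds.
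$$

By Proposition 1, the elements of $V_s$ have norm at most $\sqrt nMe^{\lambda s}$. In particular the trajectories are Lipschitz in time, uniformly in $\theta$. So the last integrand is continuous in $(s,g)$, and $G(S_t)$ is continuous in $t$.

Take the supremum over $\theta$, then the expectation over $g\sim\mathcal N(0,I_{nd})$. Fubini's theorem and Proposition 2 give

$$
G(S_t)\le R_\Theta\int_0^tG(V_s)\,ds\le\int_0^t\Big(\lambda G(S_s)+2MR_\Theta\sqrt{n\log(2m)}\;e^{\lambda s}\Big)ds.
$$

The claim follows from (6) at $t=1$. ∎

### A.4 Proof of Theorem 1

Since $\ell(y,y)=0$, Proposition 1 gives $0\le\ell(F_\theta(x),y)\le K_\ell\|F_\theta(x)-y\|\le\overline M$ on $\mathcal X\times\mathcal Y$.

The set $\Lambda$ of loss vectors is the image of $S_1$ under the $K_\ell$-Lipschitz map $(h_j)_{j\le n}\mapsto(\ell(h_j,y_j))_{j\le n}$. By Fact 1 and Proposition 3, for every sample,

$$
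G(\Lambda)\le K_\ell\,G(S_1)\le2\overline M\sqrt{n\log(2m)}.
$$

Fact 2 with $D=\overline M$ now gives (2), because $2\sqrt{2\pi}\le6$. ∎

### A.5 Proof of Corollary 1

We have $\widehat\theta_n\in\Theta_\infty$ and $B=6K_fe^\lambda\overline M\ge6\overline M$. The condition on $n$ gives $R_\Theta mn=(R_\Theta m\sqrt n)\sqrt n\ge9$, so

$$
\log(2m)\le2m\le(m+1)\log(R_\Theta mn).
$$

The two error terms of (2) are thus at most the first and third error terms of (3). The remaining term of (3) is nonnegative. ∎

### A.6 Proof of Theorem 2

Set $q=1+K_\sigma R_{\mathcal W}/L$, so that $q^L\le e^{K_\sigma R_{\mathcal W}}$. Since $\sigma(0)=0$, the fields in (4) satisfy $\|f_{ab}(h)\|\le K_\sigma\|h\|$. By (5), $\|H_{k+1}\|\le q\|H_k\|$. Hence $\|H_k\|\le R_{\mathcal X}q^k$, and the losses lie in $[0,D]$.

As in A.3, let $S_k\subset\mathbb R^{nd}$ be the set of stacked states at layer $k$, as $\mathbf W$ ranges over $\mathcal W_\infty$. Let $V_k$ be the set of their images under the stacked fields $\pm\mathbf f_{ab}$. By (4) and (5), for every $g$,

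$$
\sup_{z\in S_{k+1}}\langle g,z\rangle\le\sup_{z\in S_k}\langle g,z\rangle+\frac{R_{\mathcal W}}L\sup_{v\in V_k}\langle g,v\rangle.
$$

Take expectations and apply Proposition 2 with $m=d^2$, $K=K_\sigma$ and $A=\sqrt nK_\sigma R_{\mathcal X}q^k$. This gives

$$
G(S_{k+1})\le q\,G(S_k)+\frac cLq^k,\qquad c=2K_\sigma R_{\mathcal W}R_{\mathcal X}\sqrt{n\log(2d^2)}.
$$

Since $G(S_0)=0$ and $q\ge1$, induction yields $G(S_k)\le\frac kLcq^k$. By Fact 1,

$$
G(\Lambda)\le K_\ell\,G(S_L)\le2K_\sigma R_{\mathcal W}D\sqrt{n\log(2d^2)},
$$

and Fact 2 concludes the proof. ∎

## B The two textbook facts

### B.1 Proof of Fact 1

This is the interpolation argument of Chatterjee (2005). Suppose first that $T$ is finite. Let $g,g'$ be independent standard Gaussian vectors and let $\beta>0$. Set

$$
Z_\tau(s)=\sqrt{1-s}\,\langle g,a_\tau\rangle+\sqrt s\,\langle g',b_\tau\rangle,\qquad\Phi(z)=\frac1\beta\log\sum_{\tau}e^{\beta z_\tau}.
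$$

The numbers $p_\tau=\partial_\tau\Phi(Z(s))$ are nonnegative and sum to one, and $\partial_\tau\partial_{\tau'}\Phi(Z(s))=\beta(p_\tau\mathbf 1_{\tau=\tau'}-p_\tau p_{\tau'})$. For $0<s<1$, Gaussian integration by parts gives

$$
\begin{aligned}
\frac d{ds}\mathbb E\,\Phi(Z(s))
&=\frac12\sum_{\tau,\tau'}\big(\langle b_\tau,b_{\tau'}\rangle-\langle a_\tau,a_{\tau'}\rangle\big)\,\mathbb E\,\partial_\tau\partial_{\tau'}\Phi(Z(s))\\
&=\frac\beta4\sum_{\tau,\tau'}\big(\|b_\tau-b_{\tau'}\|^2-\|a_\tau-a_{\tau'}\|^2\big)\,\mathbb E[p_\tau p_{\tau'}]\ \ge\ 0.
\end{aligned}
$$

Thus $\mathbb E\,\Phi(Z(0))\le\mathbb E\,\Phi(Z(1))$. Since $0\le\Phi(z)-\max_\tau z_\tau\le\beta^{-1}\log|T|$, letting $\beta\to\infty$ proves the claim. For general $T$, exhaust a countable dense subset of $\{a_\tau\}$ by finite sets and use monotone convergence. ∎

### B.2 Proof of Fact 2

The space $C(\mathcal X,\mathbb R^d)$ is separable and $\ell$ is Lipschitz in its first argument. All suprema below can therefore be taken over a countable subfamily, and are measurable.

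Let $Z=\sup_\theta(\mathscr R(\theta)-\widehat{\mathscr R}_n(\theta))$. Changing one observation changes $Z$ by at most $D/n$. McDiarmid's (1989) inequality then gives $\mathbb P(Z>\mathbb EZ+r)\le e^{-2nr^2/D^2}$, which equals $\delta$ for $r=D\sqrt{\log(1/\delta)/(2n)}$.

It remains to bound $\mathbb EZ$. Write $\ell_j(\theta)=\ell(F_\theta(x_j),y_j)$, and let $\ell'_j(\theta)$ be the same quantity for an independent copy of the sample. Let $g\sim\mathcal N(0,I_n)$ be independent of both samples, and set $\epsilon_j=\operatorname{sign}(g_j)$. By Jensen's inequality and the symmetry between the two samples,

$$
n\,\mathbb EZ\le\mathbb E\sup_\theta\sum_j\epsilon_j\big(\ell'_j(\theta)-\ell_j(\theta)\big)\le2\,\mathbb E\sup_\theta\sum_j\epsilon_j\ell_j(\theta)\le\sqrt{2\pi}\;\mathbb E\,G(\Lambda).
$$

The last step is Jensen's inequality again, using $\epsilon_j=\sqrt{\pi/2}\;\mathbb E[g_j\mid\epsilon_1,\dots,\epsilon_n]$. ∎
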